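\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\NExp}{\mathrm{Exp}^{-}}
\newcommand{\PExp}{\mathrm{Exp}^{+}}
\newcommand{\X}{\underline{X}_n}
\newcommand{\toP}{\stackrel{P_0}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Semiparametric posterior exponentiality:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleijn and Knapik gave conditions for the marginal posterior of a support
boundary to be asymptotically exponential in the presence of a nuisance
parameter. We derive this limit from a single $L_1$-estimate, which compares the
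joint likelihood with the likelihood for a known boundary. The theorem as printed
is false, as we show by an explicit example, so one condition is added: a rate
for the probability that the local expansion of the likelihood fails. The same
example shows that this rate is sharp up to the constant in its exponent. The
original domination, contiguity and continuity conditions are not needed, and
the limit holds for the joint posterior. The location and scale theorems of
Kleijn and Knapik follow with no added hypothesis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a smooth parametric model, the posterior based on a large sample is close to
a normal distribution centred on an efficient estimator (see van der Vaart (1998)
\cite{vdV}). This Bernstein--von~Mises limit has been extended to models with an
infinite-dimensional nuisance parameter by Bickel and Kleijn (2012) \cite{BK} and
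Castillo (2012) \cite{Ca}, among others. If the parameter of interest $\theta$
locates a jump of the density, the rate of estimation is $n^{-1}$ and the
likelihood is locally asymptotically exponential (LAE; see Ibragimov and
Has'minskii (1981) \cite{IH}). For LAE models with a nuisance parameter $\eta$,
the main theorem of Kleijn and Knapik \cite[Theorem~3.1]{KK} asserts that
\begin{equation}
\label{eq:bvm}
  \sup_A\Bigl|\,\Pi_n\bigl(n(\theta-\theta_0)\in A\bigm|X_1,\ldots,X_n\bigr)
    -\NExp_{\Delta_n,\gamma}(A)\Bigr|\toP0 ,
\end{equation}
where $\NExp_{\Delta_n,\gamma}$ is the exponential distribution on
$(-\infty,\Delta_n]$ determined by the LAE expansion at the true parameter.

The only argument for this theorem known to us is that of \cite{KK}, reviewed in
Kleijn (2013) \cite{Kl13}. It constructs tests to show that the nuisance
posterior concentrates when $\theta$ is perturbed randomly. It then uses
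domination and contiguity to expand the integrated likelihood along random
sequences. Finally it uses continuity and a comparison of density ratios at pairs
of points to obtain convergence in total variation. Our goal is to replace these
three stages by one estimate. First, however, the statement has to be corrected.

\begin{theorem}
\label{thm:counter}
For $\theta\in\RR$ and $\eta\in[0,1]$, let $X=(Y,Z)$ have independent components,
with $Y-\theta$ standard exponential and $Z\sim N(\eta+|\theta|^{3/4},1)$. Let
$\theta_0=\eta_0=0$. Give $\theta$ a standard normal prior and, independently,
give $\eta$ a prior density proportional to $e^{-1/(2\eta^2)}$. Then all
conditions of \cite[Theorem~3.1]{KK} hold, with $\gamma=1$ and
$\Delta_n=nY_{(1)}$. However, the posterior for $h=n\theta$ merges with the
distribution whose density is proportional to
\[
  \exp\bigl(h-|h|^{3/4}\bigr)\,\1_{\{h\le\Delta_n\}},
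\]
and \eqref{eq:bvm} fails. The same happens in an extension of this model with an
infinite-dimensional nuisance space.
\end{theorem}

In this example the LAE remainder at $\eta$ is small for samples from
$P_{\theta_0,\eta}$, and its law is the same for all $\eta$. But the prior keeps
the posterior for $\eta$ at distance $n^{-1/4}$ from $\eta_0$. For such $\eta$
the observed sample is atypical, and the remainder is not small. This is a form
of semiparametric bias; for the regular case see Castillo (2012) \cite{Cb}.

So the printed theorem cannot be proved as it stands. We prove it under one
further condition, called (R), which says how rarely the expansion may fail.
Three of the original conditions can then be dropped, and the conclusion extends
to the joint posterior (Theorem~\ref{thm:main}). Condition (R) holds if the LAE
hypothesis is read as uniform in $\eta$, in the sense of Lemma~\ref{lem:R}(a).
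It follows from the printed hypotheses if the prior has an atom at $\eta_0$. It
also holds in both applications considered in \cite{KK}.

The ingredients of the proof are known. Comparison with the posterior for known
$\theta_0$ is used in regular models by Castillo \cite{Ca}, who assumes an
expansion that is uniform in the nuisance, as does Chae (2015) \cite{Ch}.
Lemma~\ref{lem:den} is the lower bound of Ghosal, Ghosh and van der Vaart (2000)
\cite[Lemma~8.1]{GGV}. Lemma~\ref{lem:far} uses the square-root argument of
Walker (2004) \cite{Wa} and Walker, Lijoi and Pr\"unster (2007) \cite{WLP}.
Discarding events whose prior-averaged probability is exponentially small goes
back to Schwartz (1965) \cite{Sc}, and underlies the remote contiguity of Kleijn
(2016) \cite{Kl16}. Here we apply that device to the event on which the expansion
fails, and integrate over $h$ and $\eta$ together. As a result $h$ is never
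random, no supremum of the likelihood is taken, and the integrated likelihood has
to be bounded below only at $\theta_0$.

Section~\ref{sec:lae} describes the setting and the two boundary problems.
Section~\ref{sec:main} states the main theorem and a rate-free corollary.
Section~\ref{sec:ape} contains the whole proof of the main theorem. The
counterexample and the two applications are verified in
Section~\ref{sec:proofs}. No result of \cite{KK} is used.

\subsection*{Notation and conventions}

We mostly keep the notation of \cite{KK}. The sample $\X=(X_1,\ldots,X_n)$ is
i.i.d.\ from $P_0=P_{\theta_0,\eta_0}$, with density $p_0$ and empirical measure
$\PP_n$. We write $Pf=\int f\,dP$, $h=n(\theta-\theta_0)$ and
$\theta_n(h)=\theta_0+h/n$. If $\xi$ is exponential with rate $\gamma$, the laws
of $\Delta+\xi$ and $\Delta-\xi$ are $\PExp_{\Delta,\gamma}$ and
$\NExp_{\Delta,\gamma}$. Two sequences of random distributions \emph{merge} if
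their total variation distance tends to zero in $P_0$-probability. The Hellinger
distance is given by $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The nuisance space $H$
carries the metric $d_H(\eta,\eta')=H(P_{\theta_0,\eta},P_{\theta_0,\eta'})$,
with covering numbers $N(\rho,H,d_H)$ and balls
$D(\rho)=\{\eta:d_H(\eta,\eta_0)<\rho\}$. A prior is \emph{thick} at $\theta_0$
if it has a Lebesgue density $\pi$ that is positive and continuous at $\theta_0$.
Integrands are taken to be jointly measurable in the parameters and the data.

\section{Local asymptotic exponentiality and two boundary problems}
\label{sec:lae}

Let $\{P_{\theta,\eta}:\theta\in\Theta,\eta\in H\}$ be a dominated, identifiable
model, with $\Theta\subset\RR$ open, and let $\Pi_\Theta\times\Pi_H$ be the
prior. As in \cite{KK}, every $p_{\theta_0,\eta}$ is positive $P_0$-almost
surely; this is the case $h=0$ of the identity that follows (11) there. Put
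\[
  \ell_n(h,\eta)=\prod_{i=1}^n\frac{p_{\theta_n(h),\eta}}{p_0}(X_i),
  \qquad
  s_n(h)=\int_H\ell_n(h,\eta)\,d\Pi_H(\eta).
\]
The posterior for $(h,\eta)$ has density proportional to
$\pi(\theta_n(h))\,\ell_n(h,\eta)$ with respect to $dh\times\Pi_H$. The posterior
$\Pi_n^0$ for $\eta$ when $\theta_0$ is known has $\Pi_H$-density
$\ell_n(0,\eta)/s_n(0)$.

\begin{definition}
The model is \emph{LAE at $\eta$} if there are a constant $\gamma_\eta>0$ and
random variables $\Delta_n$, converging weakly to $\PExp_{0,\gamma_\eta}$ under
$P_{\theta_0,\eta}$, such that
\[
  \prod_{i=1}^n\frac{p_{\theta_n(h_n),\eta}}{p_{\theta_0,\eta}}(X_i)
  =\exp\bigl(h_n\gamma_\eta+o_{P_{\theta_0,\eta}}(1)\bigr)\,\1_{\{h_n\le\Delta_n\}}
\]
for all bounded real sequences $(h_n)$. It is \emph{stochastically LAE at $\eta$}
if this also holds for random $h_n$ that are bounded in probability.
\end{definition}

From here on, $\gamma=\gamma_{\eta_0}$ and $\Delta_n$ refer to the expansion at
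$\eta_0$, and
\[
  e_n(h)=e^{\gamma h}\,\1_{\{h\le\Delta_n\}}.
\]

\subsection{Semiparametric shifts}

Fix $0<a\le b<\infty$. Let $H$ be any set of probability densities on
$[0,\infty)$ of the form
\[
  \eta(x)=\eta(0)\exp\Bigl(-\int_0^xg_\eta(t)\,dt\Bigr),
  \qquad g_\eta:[0,\infty)\to[a,b]\text{ continuous},
\]
and let $p_{\theta,\eta}(x)=\eta(x-\theta)\1_{\{x\ge\theta\}}$.

\begin{theorem}
\label{thm:shift}
Suppose that $\Pi_\Theta$ is thick at $\theta_0$ and that
$\Pi_H(\|g_\eta-g_{\eta_0}\|_\infty<\delta)>0$ for all $\delta>0$. Then
\eqref{eq:bvm} holds with $\Delta_n=n(X_{(1)}-\theta_0)$ and $\gamma=\eta_0(0)$.
\end{theorem}

This contains \cite[Theorem~2.2]{KK}, where $g_\eta=\alpha-\dot\ell$ with
$\|\dot\ell\|_\infty\le S<\alpha$.

\subsection{Semiparametric scaling}

Fix $S>0$. Let $H$ be any set of positive, continuously differentiable
probability densities on $[0,1]$ with $0\le(\log\eta)'\le2S$. For
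$\theta\in\Theta\subset(0,\infty)$, let
$p_{\theta,\eta}(x)=\theta^{-1}\eta(x/\theta)\1_{\{0\le x\le\theta\}}$.

\begin{theorem}
\label{thm:scale}
Suppose that $\Pi_\Theta$ is thick at $\theta_0$ and that
$\Pi_H(\|(\log\eta)'-(\log\eta_0)'\|_\infty<\delta)>0$ for all $\delta>0$. Then
the posterior for $h$ merges with
$\PExp_{n(X_{(n)}-\theta_0),\,\eta_0(1)/\theta_0}$.
\end{theorem}

This contains \cite[Theorem~2.3]{KK}, where $(\log\eta)'=S+\dot\ell$ with
$\|\dot\ell\|_\infty\le S$.

\section{General results}
\label{sec:main}

We first recall the hypotheses of \cite[Theorem~3.1]{KK}. For $M\ge0$, let
\[
\begin{gathered}
  F_{n,\eta}=\sup_{|h|\le M}\1_{\{p_{\theta_n(h),\eta}>0\}}
     \log\frac{p_0}{p_{\theta_n(h),\eta}},\\
  K_n(\rho,M)=\bigl\{\eta:P_0F_{n,\eta}\le\rho^2,\ P_0F_{n,\eta}^2\le\rho^2\bigr\}.
\end{gathered}
\]
For $M=0$ this is the usual Kullback--Leibler neighbourhood, written $K(\rho)$.
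Kleijn and Knapik assume that $\Pi_\Theta$ is thick at $\theta_0$, that the model
is stochastically LAE at every $\eta$ near $\eta_0$, and that for large $n$ the
function $s_n$ is almost surely continuous on $(-\infty,\Delta_n]$. They also
require the following, for some $\rho_n\downarrow0$ with $n\rho_n^2\to\infty$ and
all bounded random sequences $(h_n)$.
\begin{itemize}
\item[(i)] Each $M>0$ admits a $K>0$ with
  $\Pi_H(K_n(\rho_n,M))\ge e^{-Kn\rho_n^2}$ for large $n$.
\item[(ii)] $N(\rho_n,H,d_H)\le e^{n\rho_n^2}$ for large $n$.
\item[(iii)] $\sup_{\eta\in D(\rho_n)}P^n_{\theta_0,\eta}
  \prod_{i}(p_{\theta_n(h_n),\eta}/p_{\theta_0,\eta})(X_i)=O(1)$.
\item[(iv)] For $\eta$ near $\eta_0$, $P^n_{\theta_n(h_n),\eta}$ is contiguous
  with respect to $P^n_{\theta_0,\eta}$.
\item[(v)] $\sup_{\eta\notin D(L\rho_n)}
  H(P_{\theta_n(h_n),\eta},P_{\theta_0,\eta})/d_H(\eta,\eta_0)\to0$ for each $L>0$.
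\item[(vi)] $\Pi_n(|h|\le M_n\mid\X)\toP1$ whenever $M_n\to\infty$.
\end{itemize}
By the convention of \cite{KK}, the first measure in (iv) is defined through its
likelihood ratio, so it has no singular part.

To state the missing condition, consider the event on which the expansion fails
at $(h,\eta)$,
\[
  B_n(h,\eta,\ep)=\Bigl\{\prod_{i=1}^np_0(X_i)>0,\quad
   \bigl|\ell_n(h,\eta)-e_n(h)\,\ell_n(0,\eta)\bigr|>\ep\,\ell_n(0,\eta)\Bigr\}.
\]
With $K$ as in (i), put
$m_n=\max\bigl\{\Pi_H(\{\eta_0\}),\,e^{-(K+2)n\rho_n^2}\bigr\}$.
\begin{itemize}
\item[(R)] For all $L,M,\ep>0$ there are events $E_n$ with $P_0^n(E_n)\to1$ and
\[
  \beta_n:=\int_{-M}^M\int_{D(L\rho_n)}
   \bigl(P^n_{\theta_0,\eta}+P^n_{\theta_n(h),\eta}\bigr)
   \bigl(B_n(h,\eta,\ep)\cap E_n\bigr)\,d\Pi_H(\eta)\,dh=o(m_n).
\]
\end{itemize}

\begin{theorem}[Exponential limit of the posterior]
\label{thm:main}
Let $\Pi_\Theta$ be thick at $\theta_0$, let the model be LAE at $\eta_0$, and
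let $\rho_n\downarrow0$ with $n\rho_n^2\to\infty$. Assume \textup{(i)} for a
single $M\ge0$, \textup{(ii)}, \textup{(v)} for non-random sequences,
\textup{(vi)} and \textup{(R)}. Then the posterior for $(h,\eta)$ merges with
$\NExp_{\Delta_n,\gamma}\times\Pi_n^0$. In particular, \eqref{eq:bvm} holds.
\end{theorem}

The next lemma gives three ways to check (R).

\begin{lemma}
\label{lem:R}
Let the model be LAE at $\eta_0$. Each of the following implies \textup{(R)}.
\begin{itemize}
\item[\textup{(a)}] For all $L,M>0$,
\[
  \sup_{\eta\in D(L\rho_n)}\ \sup_{|h|\le M}
  \Bigl|\frac{\ell_n(h,\eta)}{\ell_n(0,\eta)}-e_n(h)\Bigr|\toP0 .
\]
\item[\textup{(b)}] For all $M,\ep>0$ there are $r,c>0$ such that, for large $n$,
\[
  \sup_{\eta\in D(r)}\ \sup_{|h|\le M}
  \bigl(P^n_{\theta_0,\eta}+P^n_{\theta_n(h),\eta}\bigr)
  \bigl(B_n(h,\eta,\ep)\bigr)\le e^{-cn}.
\]
\item[\textup{(c)}] $\Pi_H(\{\eta_0\})>0$, and \textup{(iv)} holds at $\eta_0$.
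\end{itemize}
\end{lemma}

\begin{proof}
In case (a), let $E_n$ be the event that the supremum is at most $\ep$; then
$\beta_n=0$. In the other cases let $E_n$ be the whole sample space. In case (b),
$\beta_n\le2Me^{-cn}$ for large $n$, while $n\rho_n^2=o(n)$. In case (c),
\[
  \beta_n\le4M\,\Pi_H\bigl(D(L\rho_n)\setminus\{\eta_0\}\bigr)
  +\int_{-M}^M\bigl(P_0^n+P^n_{\theta_n(h),\eta_0}\bigr)
   \bigl(B_n(h,\eta_0,\ep)\bigr)\,dh .
\]
The sets in the first term decrease to the empty set. The integrand is at most
$2$ and tends to zero by LAE and (iv). So $\beta_n\to0$, while $m_n$ is bounded
away from zero.
\end{proof}

The last part of this proof shows that the printed hypotheses give
$\beta_n=o(1)$, whereas (R) asks for $o(m_n)$. The gap in \cite{KK} is of the
same kind. In the proof of their Theorem~4.2, starting at display (23), the part
of the integrated likelihood on which the expansion fails is bounded by
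$o_{P_0}(1)$. This additive error is then absorbed in a factor
$\exp(o_{P_0}(1))$, which would be justified if $s_n(0)$ stayed away from zero.
Without an atom at $\eta_0$, however, $s_n(0)\toP0$: the contribution of
$D(L\rho_n)$ has mean at most $\Pi_H(D(L\rho_n))\to0$, and the rest is covered by
Lemma~\ref{lem:far}.

We do not claim that (R) is necessary in each individual model, but its exponent
has the right order. In the example of Theorem~\ref{thm:counter} we shall find
$\beta_n\le e^{-cn\rho_n^2}$ for large $n$, with $c=c(M,\ep)>0$. Thus no bound of
the form $e^{-o(n\rho_n^2)}$ can replace (R). Nor is it enough to assume that
$\eta\mapsto\gamma_\eta$ is continuous, since $\gamma_\eta=1$ throughout that
example.

Under (b), no rate has to be specified.

\begin{corollary}[Rate-free version]
\label{cor:free}
Let $\Pi_\Theta$ be thick at $\theta_0$ and let the model be LAE at $\eta_0$.
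Suppose that $N(\rho,H,d_H)<\infty$ and $\Pi_H(K(\rho))>0$ for all $\rho>0$, and
that for all $M>0$,
\[
  \sup_{\eta\in H}\ \sup_{|h|\le M}H(P_{\theta_n(h),\eta},P_{\theta_0,\eta})
  =O(n^{-1/2}).
\]
If \textup{(vi)} and condition \textup{(b)} of Lemma~\ref{lem:R} hold, then so
does the conclusion of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Let $\rho_n\downarrow0$ so slowly that $n\rho_n^2\to\infty$, that (ii) holds, and
that (i) holds with $M=0$ and $K=1$. Then $n^{-1/2}=o(\rho_n)$ gives (v), and
Lemma~\ref{lem:R} gives (R).
\end{proof}

\section{Asymptotic exponentiality of the joint posterior}
\label{sec:ape}

We now prove Theorem~\ref{thm:main}. Its hypotheses are in force throughout this
section, and $L=K+10$.

\subsection{Two bounds on integrated likelihoods}

\begin{lemma}
\label{lem:den}
$P_0^n(s_n(0)\ge m_n)\to1$.
\end{lemma}

\begin{proof}
Clearly $s_n(0)\ge\Pi_H(\{\eta_0\})$. Let $F$ be the average of $F_{n,\eta}$
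under $\Pi_H$ conditioned on $K_n(\rho_n,M)$, with $M$ as in (i). Then
$P_0F\le\rho_n^2$ and $P_0F^2\le\rho_n^2$. Since
$\log\ell_n(0,\eta)\ge-n\PP_nF_{n,\eta}$, Jensen's inequality and (i) give
$s_n(0)\ge\exp(-Kn\rho_n^2-n\PP_nF)$. By Chebyshev's inequality,
$P_0^n(\PP_nF>2\rho_n^2)\le1/(n\rho_n^2)\to0$.
\end{proof}

\begin{lemma}
\label{lem:far}
For every $M>0$,
\[
  J_n:=\int_{-M}^M\int_{H\setminus D(L\rho_n)}
  \bigl(\ell_n(h,\eta)+\ell_n(0,\eta)\bigr)\,d\Pi_H(\eta)\,dh=o_{P_0}(m_n).
\]
\end{lemma}

\begin{proof}
Since (v) holds along every bounded sequence, for large $n$ the ratio in (v) is
at most $1/4$ for all $|h|\le M$. By (ii), $H\setminus D(L\rho_n)$ splits into at
most $e^{n\rho_n^2}$ measurable cells of diameter at most $2\rho_n$. Fix a cell
$C$ and a point $\eta'\in C$, and put $d=d_H(\eta',\eta_0)\ge L\rho_n$. For
$|h|\le M$ and $\eta\in C$,
\[
  H(P_{\theta_n(h),\eta},P_{\theta_0,\eta'})
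  \le\tfrac14(d+2\rho_n)+2\rho_n\le\tfrac12d .
\]
Hellinger balls are convex, so every mixture $Q$ of these distributions has
$H(Q,P_0)\ge d/2$. Hence
$P_0\sqrt{q/p_0}=1-\frac12H^2(Q,P_0)\le e^{-L^2\rho_n^2/8}$.

Let $\lambda$ be Lebesgue measure on $[-M,M]$ plus a mass $2M$ at $0$, and put
\[
  I_k=\int\!\!\int_C\ \prod_{i=1}^k\frac{p_{\theta_n(h),\eta}}{p_0}(X_i)
   \,d\Pi_H(\eta)\,d\lambda(h),\qquad 0\le k\le n .
\]
Then $I_0\le4M$, and $I_n$ is the contribution of $C$ to $J_n$. Moreover
$I_k=I_{k-1}\,(q_k/p_0)(X_k)$, where $q_k$ is a mixture as above whose weights
depend only on $X_1,\ldots,X_{k-1}$. Conditioning successively, we get
$P_0^n\sqrt{I_n}\le2\sqrt M\,e^{-L^2n\rho_n^2/8}$. The square root is subadditive,
so summing over the cells gives
\[
  P_0^n\sqrt{J_n/m_n}\le
  2\sqrt M\exp\Bigl(\bigl(1+\tfrac12(K+2)-\tfrac18L^2\bigr)n\rho_n^2\Bigr)\to0 .
  \qedhere
\]
\end{proof}

\subsection{Comparison in $L_1$}

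\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $M,\ep>0$. By the definition of $B_n$, for $|h|\le M$,
\[
  \bigl|\ell_n(h,\eta)-e_n(h)\ell_n(0,\eta)\bigr|
  \le\ep\,\ell_n(0,\eta)
  +e^{\gamma M}\bigl(\ell_n(h,\eta)+\ell_n(0,\eta)\bigr)\1_{B_n(h,\eta,\ep)}.
\]
Integration yields
\begin{equation}
\label{eq:L1}
  \int_{-M}^M\int_H\bigl|\ell_n(h,\eta)-e_n(h)\ell_n(0,\eta)\bigr|\,d\Pi_H\,dh
  \le2M\ep\,s_n(0)+e^{\gamma M}(J_n+T_n),
\end{equation}
where $T_n$ is the integral of
$(\ell_n(h,\eta)+\ell_n(0,\eta))\1_{B_n(h,\eta,\ep)}$ over
$[-M,M]\times D(L\rho_n)$. By Fubini's theorem $P_0^n(T_n\1_{E_n})=\beta_n$, so
$T_n=o_{P_0}(m_n)$ by (R) and Markov's inequality. With Lemmas~\ref{lem:den}
and~\ref{lem:far}, this gives $(J_n+T_n)/s_n(0)\toP0$.

The two distributions in the theorem have densities proportional to
\[
  \varphi_n(h,\eta)=\frac{\pi(\theta_n(h))}{\pi(\theta_0)}\,
    \frac{\ell_n(h,\eta)}{s_n(0)}
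  \qquad\text{and}\qquad
  \psi_n(h,\eta)=e_n(h)\,\frac{\ell_n(0,\eta)}{s_n(0)} .
\]
On $[-M,M]\times H$, the ratio of prior densities tends to one uniformly and
$\int\psi_n\le2Me^{\gamma M}$. As $\ep$ is arbitrary, \eqref{eq:L1} shows that
the integral of $|\varphi_n-\psi_n|$ over this set is $o_{P_0}(1)$. This is true
for every $M$, so it remains true over $C_n=[-M_n,M_n]\times H$ if $M_n\to\infty$
slowly enough. With probability tending to one $\Delta_n\ge0$, and then
$\int_{C_n}\psi_n\ge\int_{-1}^0e^{\gamma h}\,dh$ for large $n$. By the triangle
inequality,
\[
  \int_{C_n}\Bigl|\frac{\varphi_n}{\int_{C_n}\varphi_n}
     -\frac{\psi_n}{\int_{C_n}\psi_n}\Bigr|
  \le\frac{2\int_{C_n}|\varphi_n-\psi_n|}{\int_{C_n}\psi_n}\toP0 .
\]
So the two distributions merge when conditioned on $C_n$. Each gives $C_n$ mass
$1-o_{P_0}(1)$, the first by (vi) and the second because $(\Delta_n)$ is tight.
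Therefore they merge.
\end{proof}

\section{Proofs for the examples}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:counter}}

Take $\rho_n=n^{-1/4}$, so that $n\rho_n^2=\sqrt n$. Let $\bar Z_n$ be the mean
of the $Z_i$, and put $W_\eta=\sqrt n(\bar Z_n-\eta)$ and
$\tau=n^{-1/4}|h|^{3/4}$. Then
\begin{equation}
\label{eq:LR}
  \prod_{i=1}^n\frac{p_{h/n,\eta}}{p_{0,\eta}}(X_i)
  =\exp\bigl(h+\tau W_\eta-\tfrac12\tau^2\bigr)\,\1_{\{h\le\Delta_n\}} .
\end{equation}
Under $P^n_{0,\eta}$, for every $n$ and $\eta$, the variable $\Delta_n$ is
standard exponential and $W_\eta$ is standard normal and independent of it.

\medskip\noindent\emph{The expansion and conditions (ii)--(v).}
By \eqref{eq:LR}, the model is stochastically LAE at every $\eta$, with
$\gamma_\eta=1$, and $s_n$ is continuous on $(-\infty,\Delta_n]$. For $|h|\le M$
and $n\ge M^3$, the ratio \eqref{eq:LR} is at most $e^{M+|W_\eta|}$. The second
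moment of this bound is finite and does not depend on $n$ or $\eta$. This gives
(iii) and, by the Cauchy--Schwarz inequality, (iv). Conditions (ii) and (v)
follow from
\[
  d_H(\eta,\eta')\le\tfrac12|\eta-\eta'|,\qquad
  H^2(P_{\theta,\eta},P_{0,\eta})\le|\theta|+\tfrac14|\theta|^{3/2}.
\]
Under $P^n_{0,\eta}$ and $P^n_{h/n,\eta}$, the remainder
$\tau W_\eta-\frac12\tau^2$ is normal with mean $\mp\frac12\tau^2$ and variance
$\tau^2\le M^{3/2}/\sqrt n$. The Gaussian tail bound therefore gives
$\beta_n\le e^{-c\sqrt n}$ for large $n$, as claimed in Section~\ref{sec:main}.

\medskip\noindent\emph{Condition (i).}
Let $f_\eta=\log(p_0/p_{0,\eta})=\frac12\eta^2-\eta Z$. Then
$P_0f_\eta=\frac12\eta^2$ and $P_0f_\eta^2=\eta^2+\frac14\eta^4$. On
$\{Y\ge\max(0,\theta)\}$ we have
$\log(p_0/p_{\theta,\eta})=-\theta+\frac12\mu^2-\mu Z$, where
$\mu=\eta+|\theta|^{3/4}$. Hence, for a constant $C_M$ depending only on $M$,
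\[
  |F_{n,\eta}-f_\eta|\le C_M(1+|Z|)\bigl(n^{-3/4}+\1_{\{Y<M/n\}}\bigr).
\]
The first two $P_0$-moments of the right-hand side are $o(\rho_n^2)$. So for
large $n$ the set $K_n(\rho_n,M)$ contains $[\rho_n/4,\rho_n/2]$, whose prior
mass is at least $\frac14\rho_ne^{-8\sqrt n}\ge e^{-9n\rho_n^2}$.

\medskip\noindent\emph{The posterior and condition (vi).}
The posterior depends on the data only through $(\Delta_n,W_0)$, whose law under
$P_0^n$ does not depend on $n$. It is thus enough to find its limit with this
pair held at a fixed value $(\Delta,w)$.

Let $\nu_n$ be the law of $u=n^{1/4}\eta$ under $\Pi_n^0$. Its density on
$(0,n^{1/4}]$ is proportional to
$\exp\bigl(n^{1/4}wu-\frac12\sqrt n\,(u^2+u^{-2})\bigr)$. The density of
$v=n^{1/4}(u-1)$ is then proportional, on its range, to
$\exp\bigl(wv-\frac12v^2(1+1/u)^2\bigr)$. This function is bounded by
$e^{wv-v^2/2}$ and converges pointwise to $e^{wv-2v^2}$. So the laws of $v$ are
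tight, and $\nu_n$ converges weakly to the point mass at $1$.

Since $\tau W_\eta=\tau w-|h|^{3/4}u$, it follows from \eqref{eq:LR} that the
posterior density of $h$ is proportional to
\[
  e^{h}\,\1_{\{h\le\Delta\}}\;e^{-h^2/(2n^2)}\;e^{\tau w-\tau^2/2}
  \int e^{-|h|^{3/4}u}\,d\nu_n(u).
\]
This is at most $e^{h+w^2/2}\1_{\{h\le\Delta\}}$ and converges pointwise to
$e^{h-|h|^{3/4}}\1_{\{h\le\Delta\}}$. Dominated convergence gives the stated limit
in total variation, and with it (vi). The limit differs from $\NExp_{\Delta,1}$
for every $\Delta$, so \eqref{eq:bvm} fails.

\medskip\noindent\emph{An infinite-dimensional nuisance space.}
Append to $X$ independent coordinates $V_j\sim N(\zeta_j,1)$, $j\ge1$, with a
further nuisance parameter $\zeta\in\prod_j[0,2^{-j}]$. Let the true value be
$\zeta=0$ and let the prior for $\zeta$ be the point mass there. The metric
entropy is now $O(\log^2(1/\rho))$, so (ii) still holds. Everything else is
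unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}

We may take $\theta_0=0$. We check the conditions of Corollary~\ref{cor:free}.

\medskip\noindent\emph{Entropy, distances and prior mass.}
Each $\eta\in H$ is decreasing, with $\eta(x)\le be^{-ax}$ and $|\eta'|\le b^2$.
By the Arzel\`a--Ascoli theorem and dominated convergence, $H$ is totally bounded
in $L_1$, and hence for $d_H$. By equicontinuity, $\eta\mapsto\eta(0)$ is
$d_H$-continuous. Monotonicity gives
\begin{equation}
\label{eq:shiftL1}
  H^2(P_{\theta,\eta},P_{\theta',\eta})
  \le\|p_{\theta,\eta}-p_{\theta',\eta}\|_1\le2b\,|\theta-\theta'| .
\end{equation}
If $\|g_\eta-g_{\eta_0}\|_\infty<\delta<a$, then
$|\log(\eta/\eta_0)(x)|\le\delta x+\log P_0e^{\delta X}$. This bound tends to
zero in $L_2(P_0)$ as $\delta\downarrow0$, so $\Pi_H(K(\rho))>0$ for all $\rho>0$.

\medskip\noindent\emph{The expansion and condition (b).}
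Extend $g_\eta$ by zero to the negative half-line, and put
$G(x)=\int_0^1g_\eta(x-vh/n)\,dv\in[0,b]$. When all $X_i\ge0$,
\begin{equation}
\label{eq:shiftLR}
  \ell_n(h,\eta)/\ell_n(0,\eta)=\exp(h\,\PP_nG)\,\1_{\{h\le\Delta_n\}} .
\end{equation}
Given $M,\ep>0$, there is thus a $\delta>0$ such that
$B_n(h,\eta,\ep)\subset\{|\PP_nG-\gamma|>2\delta\}$ for all $|h|\le M$ and all
$\eta$. Since $\int g_\eta\eta=\eta(0)$, the bound \eqref{eq:shiftL1} gives
$|P_{\theta,\eta}G-\eta(0)|\le2b^2M/n$ for $\theta\in\{0,h/n\}$. Choose $r$ such
that $|\eta(0)-\gamma|\le\delta/2$ on $D(r)$. For large $n$, for $|h|\le M$ and
$\eta\in D(r)$, and for both values of $\theta$, Hoeffding's inequality \cite{Ho}
yields
\[
  P^n_{\theta,\eta}\bigl(|\PP_nG-\gamma|>2\delta\bigr)
  \le P^n_{\theta,\eta}\bigl(|\PP_nG-P_{\theta,\eta}G|>\delta\bigr)
  \le2e^{-2n\delta^2/b^2}.
\]
This proves (b). It also proves LAE at $\eta_0$, because
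$P_0^n(\Delta_n>t)=(1-\int_0^{t/n}\eta_0)^n\to e^{-\gamma t}$ for $t\ge0$.

\medskip\noindent\emph{Condition (vi).}
The posterior gives no mass to $\{h>\Delta_n\}$, and $(\Delta_n)$ is tight. For
$h\le0$, \eqref{eq:shiftLR} gives $e^{bh}\le s_n(h)/s_n(0)\le e^{ah}$. Choose
$t>0$ such that $\frac12\le\pi/\pi(0)\le2$ on $[-t,0]$. Split the numerator of
the posterior at $\theta=-t$ and restrict its denominator to $[-1/n,0]$. For
large $n$ we obtain
\[
  \Pi_n(h<-M_n\mid\X)\le
  \frac{2\pi(0)e^{-aM_n}/(an)+e^{-ant}}{\pi(0)e^{-b}/(2n)}\to0 .
\]
Corollary~\ref{cor:free} now applies. \qed

\subsection{Proof of Theorem~\ref{thm:scale}}

The variables $-\log X_i$ follow a shift model with location $-\log\theta$ and
nuisance density $y\mapsto e^{-y}\eta(e^{-y})$. The corresponding function $g$ is
$1+e^{-y}(\log\eta)'(e^{-y})\in[1,1+2S]$, and the true jump is $\gamma=\eta_0(1)$.
Both conditions on the prior carry over. By Theorem~\ref{thm:shift}, the
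posterior for $\theta$ merges with the law of $X_{(n)}e^{\xi/n}$ given the data,
where $\xi$ is an independent exponential variable with rate $\gamma$. Under this
law, $n(\theta-X_{(n)})$ has density
\[
  \frac{\gamma}{X_{(n)}}\Bigl(1+\frac{u}{nX_{(n)}}\Bigr)^{-n\gamma-1},
  \qquad u\ge0 .
\]
Almost surely $X_{(n)}\to\theta_0$, and then this density converges pointwise to
$(\gamma/\theta_0)e^{-\gamma u/\theta_0}$. Scheff\'e's lemma completes the proof.
\qed

\begin{thebibliography}{99}

\bibitem{BK} P.~J. Bickel and B.~J.~K. Kleijn (2012). The semiparametric
Bernstein--von Mises theorem. \emph{Ann. Statist.} \textbf{40}, 206--237.

\bibitem{Ca} I. Castillo (2012). A semiparametric Bernstein--von Mises theorem
for Gaussian process priors. \emph{Probab. Theory Related Fields} \textbf{152},
53--99.

\bibitem{Cb} I. Castillo (2012). Semiparametric Bernstein--von Mises theorem and
bias, illustrated with Gaussian process priors. \emph{Sankhy\=a A} \textbf{74},
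194--221.

\bibitem{Ch} M. Chae (2015). The semiparametric Bernstein--von Mises theorem for
models with symmetric error. arXiv:1510.05247.

\bibitem{GGV} S. Ghosal, J.~K. Ghosh and A.~W. van der Vaart (2000). Convergence
rates of posterior distributions. \emph{Ann. Statist.} \textbf{28}, 500--531.

\bibitem{Ho} W. Hoeffding (1963). Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.

\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii (1981). \emph{Statistical
Estimation: Asymptotic Theory}. Springer, New York.

\bibitem{Kl13} B.~J.~K. Kleijn (2013). Semiparametric posterior limits.
arXiv:1305.4836.

\bibitem{Kl16} B.~J.~K. Kleijn (2016). On the frequentist validity of Bayesian
limits. arXiv:1611.08444.

\bibitem{KK} B. Kleijn and B. Knapik (2012). Semiparametric posterior limits
under local asymptotic exponentiality. arXiv:1210.6204. Numbering refers to the
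version of December 2013.

\bibitem{Sc} L. Schwartz (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw.
Gebiete} \textbf{4}, 10--26.

\bibitem{vdV} A.~W. van der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\bibitem{Wa} S.~G. Walker (2004). New approaches to Bayesian consistency.
\emph{Ann. Statist.} \textbf{32}, 2028--2043.

\bibitem{WLP} S.~G. Walker, A. Lijoi and I. Pr\"unster (2007). On rates of
convergence for posterior distributions in infinite-dimensional models.
\emph{Ann. Statist.} \textbf{35}, 738--746.

\end{thebibliography}

\end{document}
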